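\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A Note on EXPTIME-completeness of King Chasing in Generalized Xiangqi and Janggi}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The king chasing problem asks whether Red can force checkmate while giving check on every move.
For Xiangqi (Chinese Chess) with an enlarged palace, it is known to be NP-hard.
We introduce a hardness framework in which all moves of the attacker are checks, and we apply it to Xiangqi and Janggi (Korean Chess).
We prove that king chasing is EXPTIME-complete in both games, for arbitrary positions on $n\times n$ boards without a move limit, even with the ordinary $3\times3$ palace.
For Xiangqi the proof also covers larger palaces, which answers a question of Li, Zhang and Yang.
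The same positions are hard when Red may play any move, so the result strengthens Zhang's theorem that the two games are EXPTIME-complete.
\end{abstract}

\section{Introduction}

Hardness proofs for Chess-like games usually let pieces travel through a large network of gadgets, far away from the kings.
Many composed problems are of a different kind: the attacker has to give check on every move until checkmate.
Deciding whether this is possible is called the \emph{king chasing problem}.

Xiangqi (Chinese Chess) and Janggi (Korean Chess) are closely related games in which the king, called the general, is confined to a palace of nine points.
Zhang \cite{zhang} proved that both games are EXPTIME-complete on $n\times n$ boards.
That reduction relies on long sequences of moves without check, so it gives no lower bound for king chasing.
Li, Zhang and Yang \cite{lzy} proved that king chasing in Xiangqi is NP-hard when the palace grows with the board, and they asked for PSPACE-hardness or EXPTIME-hardness.

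We prove that king chasing is EXPTIME-complete in both games with the $3\times3$ palace, and in Xiangqi with larger palaces as well.
In our positions, either Red can force mate by checks alone, or Red has no forced win at all.
Hence the hardness results of \cite{zhang} follow too.
As in \cite{zhang}, positions need not be reachable from an opening array, and the length of play is not limited.
The result holds whether repetition is ignored, repetition is a draw, or perpetual check loses.

In the reduction, Red uses direct and discovered checks to rearrange rooks which represent Boolean variables, while the black general stands still.
Black may flee with the general at any turn.
The flight starts a series of exchanges which evaluates a formula, and it saves Black if Red has just touched a variable without permission.

Section 2 recalls related results, and Section 3 builds the framework.
Sections 4 and 5 complete the proof for Janggi and for Xiangqi.
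Section 6 lists some open questions.

\section{Previous Work}

In 1979, Stockmeyer and Chandra \cite{sc} gave several EXPTIME-complete games on Boolean formulas.
Such results rest on the theorem of Chandra, Kozen and Stockmeyer \cite{cks} that alternating polynomial space equals EXPTIME and alternating polynomial time equals PSPACE.
This theorem is the only outside result that we use.

In 1981, Fraenkel and Lichtenstein \cite{chess} established EXPTIME-completeness of generalized Chess, and in 1987 Adachi, Kamekawa and Iwata \cite{shogi} did so for Shogi.
In 2001, Yokota et al.\ \cite{tsume} obtained the same result for Tsume-Shogi, which is the king chasing problem of Shogi.
There the king may walk over the whole board.

In 2015, Gao and Xu \cite{gaoxu} proposed a proof that Xiangqi is EXPTIME-complete.
In 2019, Zhang \cite{zhang} reported an error in that proof and gave new reductions for Xiangqi and Janggi.
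We follow Zhang in treating both games with one framework, but we do not use the gadgets of that paper.

In 2026, Li, Zhang and Yang \cite{lzy} reduced 3-SAT to king chasing in Xiangqi, by driving the general along a long route inside an enlarged palace.
This is the closest earlier work, and two of our devices have counterparts in it.
One is a threat of mate in one which obliges Red to keep checking.
The other is a clause test in which a false literal costs Red a piece, while a surviving piece protects a checking rook from capture.
We know of no earlier hardness result for king chasing in Janggi, or in Xiangqi with the $3\times3$ palace.

\section{Hardness Framework}

\subsection{Rules and Notation}

A position on the $n\times n$ board has one general of each colour, inside its palace, and any number of other pieces.
Xiangqi elephants may stand anywhere on their own side of the river.
The palaces lie in the middle of the two back ranks.
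In Janggi they have size $3\times3$.
In Xiangqi they may be rectangles of any size at least $3\times3$, given by a polynomial-time function of $n$.

We use five types of pieces.
A \emph{rook} moves as in Chess.
A \emph{horse} takes one orthogonal step and then one diagonal step outward.
An \emph{elephant} takes two diagonal steps in one direction in Xiangqi, and one orthogonal step followed by two diagonal steps outward in Janggi.
Horses and elephants cannot pass over occupied points.
A Xiangqi \emph{cannon} moves like a rook, but it captures by jumping over exactly one piece.
A Janggi cannon jumps over exactly one piece both to move and to capture, and it can neither jump over nor capture a cannon.
A \emph{general} takes one orthogonal step inside its palace.
In Janggi, generals, rooks and cannons may also use the diagonals of a palace, and a player who is not in check may pass.
The rules on facing generals will never apply in our positions.
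As in \cite{zhang}, we abbreviate colour and type, so that RR is a red rook and BG is the black general.

There is no move limit and no adjudication by points.
We call a repetition rule \emph{admissible} if it has the following two properties.
It has no effect until some position recurs with the same player to move.
As long as all moves of Red have been checks, it neither forbids a move of Black nor awards the game to Red.
Examples are the absence of any rule, a draw by repetition, and the rule that a one-sided perpetual check loses.
A fastest forced mate by checks never repeats a position.
So the answer to the king chasing problem is the same under all admissible rules.

A point is written $(x,y)$, where $x$ is its file and $y$ is its rank.
The back rank of Black is $y=0$, and that of Red is $y=N=n-1$.
We number the files so that the black palace is $\{-2,-1,0\}\times\{0,1,2\}$ in Janggi and contains $\{-1,0,1\}\times\{0,1,2\}$ in Xiangqi.

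A \emph{ray} is a half-line of points starting next to the BG, along a rank, a file, or a palace diagonal in Janggi.
We count the pieces on a ray from the BG outward.
Apart from attacks by horses, all checks below are governed by one criterion.
\begin{quote}
The BG is attacked along a ray if and only if the first piece is an RR, or the second piece is an RC and, in Janggi, the first piece is not a cannon.
\end{quote}
To answer such a check, Black must move the BG, move a piece onto the ray (possibly capturing), or move a piece off the ray.

\subsection{The Key Game}

We reduce from a formula game in the style of \cite{sc}, in which Black owns only one variable.
An instance of the \emph{key game} has a black variable $z$ and a set of red variables, one of which is the goal $w$.
Each red variable $v$ has a \emph{key} $K(v)$, which is a CNF formula not containing $v$.
An initial assignment with $w=0$ is given, and the players alternate, Red first.
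Red chooses a red variable whose key is true and gives it a value, possibly its old value.
Black gives $z$ a value.
Red wins as soon as $w=1$.
Black wins if Red cannot move or if play never ends.

\begin{proposition}\label{key}
Deciding whether Red wins the key game is EXPTIME-hard.
Moreover, every language in PSPACE reduces to instances in which Red either wins within a given polynomial number of moves or does not win at all.
\end{proposition}

\begin{proof}
Take an alternating Turing machine which uses polynomial space \cite{cks}, and an input.
Write the tape in binary and make the head position part of the state.
This gives polynomially many states, bits $u_j$, and transitions $e=(p,j,a,a',q)$.
The transition $e$ applies in state $p$ when $u_j=a$; it sets $u_j=a'$ and enters state $q$.
By the usual normalizations we may assume that $p\ne q$, that the initial state is existential, and that exactly two transitions apply in each universal configuration.
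We may also assume that there is one accepting state $\mathit{acc}$, which no transition leaves, and that rejecting configurations are existential ones in which no transition applies.

Give the two transitions of each universal choice the labels $0$ and $1$.
List every existential transition twice, once with each label.
Write $\lambda_e$ for the label of $e$.
Let $A$ be the least set of configurations which contains those with state $\mathit{acc}$, and which contains a configuration whenever, for each label, some applicable transition with that label leads into $A$.
The input is accepted if and only if the initial configuration lies in $A$.

The red variables are $w$, the bits $u_j$, a variable $s_r$ for each state $r$, and a variable $t_e$ for each transition $e$.
In the following keys, $p,j,a,a',q$ denote the components of $e$.
\begin{align*}
K(t_e)={}&\bigwedge_{e'\ne e}\neg t_{e'}\wedge(s_p\vee s_q)\wedge(s_p\to u_j=a)\wedge(s_p\to z=\lambda_e)\wedge(s_q\to u_j=a'),\\
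K(s_r)={}&\bigwedge_{r'\ne r}\neg s_{r'}\wedge\Big(\bigvee_{e:\,r\in\{p,q\}}t_e\Big)\wedge\bigwedge_{e:\,p=r}(t_e\to u_j=a)\wedge\bigwedge_{e:\,q=r}(t_e\to u_j=a'),\\
K(u_i)={}&\bigwedge_{r}\neg s_r\wedge\Big(\bigvee_{e:\,j=i}t_e\Big),\\
K(w)={}&\bigwedge_{\lambda\in\{0,1\}}\Big(z=\lambda\to s_{\mathit{acc}}\vee\bigvee_{e:\,\lambda_e=\lambda}t_e\Big).
\end{align*}
These are CNF formulas of polynomial size.
A configuration with state $r$ is represented by its bits, with $s_r$ true and all other $s$- and $t$-variables false.
We start from the initial configuration, with $z=w=0$.

Suppose that the current configuration lies in $A$.
If its state is $\mathit{acc}$, Red sets $w=1$.
Otherwise Red chooses an applicable $e$ with $\lambda_e=z$ which leads to a configuration added to $A$ at an earlier stage.
Red then plays
\[
t_e:=1,\qquad s_p:=0,\qquad u_j:=a',\qquad s_q:=1,\qquad t_e:=0.
\]
All five moves are legal, since only the first depends on $z$.
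So Red wins.
If the machine always halts within $\tau$ steps, Red needs at most $5\tau+1$ moves.

Now suppose that the initial configuration is not in $A$.
An \emph{$e$-assignment} is an assignment in which $t_e$ is the only true $t$-variable and one of three cases holds: no $s$-variable is true; only $s_p$ is true and $u_j=a$; only $s_q$ is true and $u_j=a'$.
Its \emph{target} is the configuration with state $q$ whose bits are obtained by setting $u_j=a'$.
Black ensures that one of the following holds before each move of Red.

(a) The assignment is a configuration outside $A$, and no applicable transition with label $z$ leads into $A$.

(b) The assignment is an $e$-assignment with target outside $A$, and $z\ne\lambda_e$.

Initially (a) holds, because the initial state is existential.
In both cases $K(w)$ is false.
In case (a), the only change Red can make is to set some $t_e=1$.
Then either $e$ is applicable and has label $z$, or the target of the new $e$-assignment is the old configuration.
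So the target is outside $A$, and Black obtains (b) by setting $z\ne\lambda_e$.
In case (b), Red cannot change $t_e$ while $s_p$ is true.
The keys therefore allow only moves to an $e$-assignment with the same target, or to the target itself.
In the first event Black keeps $z$, and in the second Black obtains (a) by the definition of $A$.
So Red never wins.

The second statement follows by taking a machine which runs in polynomial time.
\end{proof}

\subsection{Gadgets}

Fix an instance of the key game.
Add a red variable $f$ whose key consists of the empty clause; this does not change the game.
Let $c_1,\dots,c_k$ be the clauses
\begin{equation}\label{clauses}
v\vee\neg v\vee w\vee c,\qquad\text{for each red variable $v$ and each clause $c$ of $K(v)$.}
\end{equation}
They are tautologies, but on the board both literals of $v$ will be false while Red is changing $v$.

List all variables as $v_0,\dots,v_m$, where we may assume $m\ge3$.
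We take $(v_0,v_1)=(f,z)$ in Janggi and $(v_0,v_1)=(z,f)$ in Xiangqi.
Put
\[
\rho(v_i)=4i+8,\qquad \rho(\neg v_i)=4i+10,\qquad T=4m+12,\qquad n=2T+4k+21.
\]
We call $\rho(\ell)$ the rank of the literal $\ell$.
Put $X_i=2i+10$, with the exception that $X_0=1$ in Xiangqi.
The main play takes place on three lines:
\[
L_1=\{(x,1):x\ge1\},\qquad L_2=\{(0,y):3\le y\le T\},\qquad L_3=\{(x,2):x\le-2\}.
\]
The position consists of the following five gadgets, with Red to move.
All other points are empty.

\textbf{Palace gadget.}
The BG stands on $(0,1)$.
There are BRs on $(0,0)$ and $(-1,0)$, and BEs on $(-1,1)$, $(7,0)$, $(8,0)$, $(7,2)$ and $(8,2)$.
There are RHs on $(2,4)$, $(-3,4)$, $(-1,7)$ and $(8,3)$.
Two RCs, called \emph{plugs}, stand on $(0,2)$ and $(-1,2)$.
See Figure \ref{palace}.

\begin{figure}[htbp]
\centering
\small
\begin{tabular}{r|*{12}{c}}
7 & . & . & RH & $L_2$ & . & . & . & . & . & . & . & RH\\
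6 & . & . & . & $L_2$ & . & . & . & . & . & . & . & RH\\
5 & . & . & . & $L_2$ & . & . & . & . & . & . & . & RH\\
4 & RH & . & . & $L_2$ & . & RH & . & . & . & . & . & RH\\
3 & . & . & . & $L_2$ & . & . & . & . & . & . & . & RH\\
2 & $L_3$ & $L_3$ & RC & RC & . & . & . & . & . & . & BE & BE\\
1 & . & . & BE & BG & $L_1$ & $L_1$ & $L_1$ & $L_1$ & $L_1$ & $L_1$ & $L_1$ & $L_1$\\
0 & . & . & BR & BR & . & . & . & . & . & . & BE & BE\\
\hline
 & $-3$ & $-2$ & $-1$ & 0 & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8
\end{tabular}
\caption{Palace gadget, with the edge of the variable gadget on file 8. Points marked with a dot or with the name of a line are empty.}
\label{palace}
\end{figure}

\textbf{Variable gadget.}
The \emph{track} of $v_i$ consists of the points $(X_i,y)$ with $0\le y\le4i+10$, except that in Janggi the track of $z$ omits $(12,0)$.
Its \emph{foot} is $(X_i,1)$, and its \emph{cap} is the point $(X_i,4i+11)$ just above its top.
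The \emph{corridor} of a literal $\ell$ of $v_i$ consists of the points $(x,\rho(\ell))$ with $8\le x\le X_i$.
A corridor meets no track of another variable.

For each literal $\ell$ of a red variable, a BR called a \emph{sentry} stands on $(8,\rho(\ell))$.
The cap of $z$ holds a BE.
Every point of the rectangle $8\le x\le2m+11$, $4\le y\le T-1$ holds an RH, unless it lies on a track or a corridor or is given another piece in this subsection.
An RR called the \emph{first runner} stands on $(8,T)$.

Each track carries one \emph{variable rook}.
For a red variable it is an RR, and a literal of that variable is \emph{true on the board} when the rook stands on its track at the rank of the literal.
For $z$ it is a BR, which we call $b$.
A literal of $z$ is true on the board \emph{unless} $b$ stands on its track at the rank of the literal.
The variable rooks start so that exactly the literals of the initial assignment are true on the board.

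\textbf{Clause gadget.}
The clause $c_j$ uses two files.
File $-2j-6$ has RHs on ranks $6$ and $T$, and a BR on rank $\rho(\ell)$ for each literal $\ell$ of $c_j$.
File $-2j-7$ has a \emph{front} BR on rank $6$, a \emph{rear} BR on rank $T$, and an RR on rank $\rho(\ell)$ for each literal $\ell$ of $c_j$.
We call these RRs \emph{witnesses}.
Thus, to the left of $L_2$, the rank of a literal carries the sequence BR, witness, BR, witness, and so on.
An RR called the \emph{second runner} stands on $(-2k-8,6)$.

\textbf{Mate-in-one gadget.}
Ranks $T+1$, $T+2$ and $T+3$ are filled with RHs, which form the \emph{wall}.
The RG stands on $(-1,N)$, and two BRs stand on $(-4,N-1)$ and $(4,N-2)$.

Suppose that Red passes or makes a move which is not a check.
Afterwards each file still has two wall horses, so no red rook or cannon has crossed the wall or can cross it.
No RH is above rank $T+5$, and $N\ge T+10$.
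The RG is on rank $N$ with $-2\le x\le0$, since rank $N-1$ is covered.
Hence Black mates by moving from $(4,N-2)$ to $(4,N)$.
The wall also ensures that no play below it checks the RG or pins a red piece.

\textbf{Control gadget.}
In Janggi, the \emph{control pieces} are RCs on $(2m+12,1)$ and $(2m+13,1)$, and BCs on $(12,17)$, $(12,19)$ and $(12,21)$.
There is also a BE on $(12,0)$.
In Xiangqi, the control pieces are an RC on $(2m+12,1)$, an RR on $(2m+12,0)$, and an RC on $(12,15)$, which is the cap of $f$.
We analyse this gadget in Sections 4 and 5.

\medskip
The position can be built in polynomial time, and neither general is in check in it.
We call a position \emph{tidy} if all pieces other than the BG are on their initial points, with two exceptions.
A variable rook may stand anywhere on its own track.
A variable rook or a control piece may stand on $L_1$ with $x\ge10$, or may have been captured.
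A \emph{flight} is the capture of the plug on $(0,2)$ by the BG from $(0,1)$.
We will use the following facts about pieces placed as in a tidy position.

(F1) No BE can move to $L_1$, $L_2$ or $L_3$.
This follows from the coordinates, because an elephant changes both of them by $2$ or $3$.

(F2) No RH can move to $L_1$.
The BG will only visit the points $(0,1)$, $(0,2)$, $(-1,2)$, $(1,1)$ and $(1,0)$.
No RH attacks these points, and the only move by which an RH can attack the BG is from $(2,4)$ to $(3,2)$, when the BG is on $(1,1)$.

Indeed, the only RH near enough to $L_1$ is on $(8,3)$, and it is blocked by $(8,2)$.
Only the RHs on $(2,4)$ and $(-3,4)$ are within two moves of the five points.
Their only other destinations at a horse's move from one of these points are $(0,3)$, for the point $(1,1)$, and $(-1,3)$ and $(-2,2)$, for the point $(0,1)$.
A plug blocks each of these three attacks.

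(F3) A variable rook with $x\ge10$ which is not on rank $1$ can move to a point with $x\le7$ only along the rank of one of its own literals.
If it is red, the sentry must have left first.

Indeed, ranks $0$, $2$ and $3$ are closed on file $8$, and on every other rank the rook has an RH as its left neighbour.
Likewise, the control cannons inside the rectangle cannot leave it to the left, since two RHs stand directly to their left.
A variable rook on its track cannot leave it vertically, because the track is bounded by pieces of its own colour or by the edge of the board.

(F4) A plug cannot give check while the BG is on $(0,1)$ or $(0,2)$.

Indeed, a plug which is on a ray is adjacent to the BG.
It cannot jump the wall, and whenever it moves to a point of a ray, it is the first piece there.

(F5) In a tidy position with the BG on $(0,1)$, Red can check only along $L_1$, and only variable rooks and control pieces can enter $L_1$.
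If Black is to move, the flight is legal.

Indeed, no RR can capture on $(-1,1)$ or $(0,0)$, and no RC can land on rank $1$ beyond $(-1,1)$.
The upward ray begins with a plug and then the wall, and no other RC can reach $L_2$.
With (F2) and (F4), this excludes all checks off $L_1$.
The claim on entering $L_1$ follows from (F1) and (F2), since the rooks on file $8$ and beyond the wall are blocked.
After the flight, the only RR or RC among the first two pieces of a ray is the adjacent plug.

\subsection{Evaluation after a Flight}

\begin{proposition}\label{eval}
Suppose that Black has just fled in a tidy position.

(i) If every clause has a literal which is true on the board, then Red can force mate by at most $n^2$ consecutive checks.

(ii) If some clause has no such literal, and the first two pieces on $L_1$ are not both RRs, then Black can answer checks for as long as Red gives them.
\end{proposition}

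\begin{proof}
Truth of literals refers to the moment of the flight.

(i) Red moves the first runner to $(0,T)$ with check.
While an RR checks along $L_2$, the only possible move of the BG is the capture on $(-1,2)$.
Indeed, $(0,1)$ is attacked along the file, $(-1,1)$ is occupied by a BE, and $(1,2)$ is covered by the RH on $(2,4)$.
In a larger Xiangqi palace we must also consider $(0,3)$.
It is attacked by the checking rook unless that rook stands on it.
In that case the rook has just captured $b$, so $(1,4)$ is empty and the RH on $(2,4)$ protects the rook.

Every other reply brings a black piece to $L_2$.
We show that Red can always capture it with a rook, and so check again, without moving a witness of a true literal.
By (F1) and (F3), and because the front and rear rooks have RHs on their right, the black piece is $b$, a sentry, or a BR from the left part of a literal rank.
The checking rook only moves down $L_2$, so we may treat one rank at a time.

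The first black piece to arrive on a rank is an interposition, and Red captures it with the checking rook.
A second piece can arrive only on the rank of a literal $\ell$.
On each side of $L_2$, at most one BR of this rank has access to $L_2$ until a red piece of the rank moves.
So the first two arrivals come from different sides.

Suppose that $\ell$ is true.
If it is a literal of $z$, there is no BR on the right, and no second piece arrives.
Otherwise the sentry has left, and Red captures the second piece with the variable rook.
The nearest pieces on both sides are then red, so no third piece arrives.

Suppose that $\ell$ is false.
The first BR on the left has gone, and Red captures the second piece with the witness behind it.
Every later arrival comes from the left and uncovers another witness, which captures it.

Black loses a piece at each of these turns, so the BG eventually has to capture on $(-1,2)$.
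Red then moves the second runner to $(-2k-8,2)$ with check.
The BG cannot move any more: its neighbours on rank $2$ are attacked along the rank, $(-1,1)$ is occupied, and $(-1,3)$ is covered by the RH on $(-3,4)$.
Every clause file $-2j-7$ still contains a witness, which shuts in the rear rook.
The BRs on the files $-2j-6$ are shut in by the RHs on rank $6$, and in Janggi the diagonal from $(0,0)$ is closed by the BE.
So only front rooks can reach $L_3$.
The runner captures each of them with check, until Black is mated.
All moves of Red but two are captures, which gives the bound.

(ii) Let $c_j$ be a clause with no true literal.
We first list the checks available to Red in the positions which will arise.
In these positions the BG is on $(0,2)$ or $(-1,2)$, and every surviving red piece outside $L_2\cup L_3$ stands where it stood at the flight.
Each of $L_2$ and $L_3$ carries at most one red piece, which is a rook, and the rook on $L_2$ has $y\ge8$.

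By (F2) and (F4), horses and plugs do not check.
Every other RC has $x\ge10$.
It can reach a ray only on rank $2$ behind two BEs, or on $(0,1)$ or $(-1,1)$ next to the BG, so it never becomes a second piece.
No RR is second on a ray behind a red piece, so no check can be discovered.
Hence a check must be given by the rook that moves.
By (F3), and because of the RHs on $(-1,7)$ and $(-8,6)$, there are only two kinds of checks besides those on $L_2$ and $L_3$.

(1) An RR which is first on $L_1$ moves to $(0,1)$ or captures on $(-1,1)$.
If this is a check, Black captures the rook with the BR directly below it.
By the assumption on $L_1$, this happens at most once.
It changes nothing on $L_2$ and $L_3$.

(2) The BG is on $(-1,2)$, and the RR on $L_2$ moves to $(0,2)$.
The BG captures it.
This is legal, because $L_2$ is now empty and there was no check along $L_3$ before Red moved.

Apart from these replies, Black plays as follows.
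While the second plug remains there is no check along $L_3$, and at first only the first runner can reach $L_2$.
Once it does, Black treats the literals $\ell$ of $c_j$ in order of decreasing rank.
Black interposes on $(0,\rho(\ell))$ with the sentry, or with $b$ if $\ell$ is a literal of $z$.
No red variable rook has access to this point, since $\ell$ is false, and no RR has access to a lower point of $L_2$.
So the only check on $L_2$ is the capture by the rook above.
Black recaptures with the first BR on the left.
Now the only check on $L_2$ is the capture by the uncovered witness.
Black recaptures with the next BR, and so on, until the last witness of this rank stands on $L_2$ and gives check.
Black then turns to the next literal.

After the last literal, Black answers the check by capturing on $(-1,2)$, which is not attacked.
The file of $c_j$ now has no witness, and no further RR has access to $L_2$, even after a move of kind (2).
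The remaining witnesses are above their front rooks, so only the second runner can reach $L_3$.
When it does, Black interposes the front rook of $c_j$.
The only check on $L_3$ is then the capture by the runner, and Black recaptures with the rear rook.
This works with the BG on either $(-1,2)$ or $(0,2)$.
After it, no check on $L_2$ or $L_3$ is left.
\end{proof}

\subsection{Simulation of the Key Game}

A \emph{rest position} has Red to move, and differs from the initial position only in that the variable rooks stand on arbitrary points of their tracks other than the feet.
To \emph{lift} a red variable is to move its rook to its foot.
To \emph{block} is to move $b$ to its foot.
We say that Black \emph{holds} a position if Black can answer checks for as long as Red gives them, possibly forever.
We require four properties of the control gadget.
All flights in them take place in tidy positions.

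(C1) In a rest position, the lift of a variable other than $f$ is a check.
The legal replies are exactly the flight and the block.

(C2) After this lift and the block, every move of the lifted rook along its track is a check.
Every move of $b$ along its track is a legal reply.
Any other reply is a flight, or lets Red force a flight by one more check without moving a variable rook.

(C3) From a rest position, Red can force a flight by at most three checks without moving the rook of $w$.

(C4) Consider a rest position, or a position after a lift and a block as in (C1).
Suppose that $w$ is not true on the board and that the rook of $f$ is on its initial point.
Then Black holds after every check other than those described in (C1) and (C2).

\begin{proposition}\label{sim}
Assume (C1)--(C4).
If Red wins the key game within $t$ moves, then Red can force mate by at most $2t+3+n^2$ consecutive checks.
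If Red does not win the key game, then Red has no forced win on the board, under any admissible repetition rule.
\end{proposition}

\begin{proof}
Suppose that Red wins the key game.
Red follows a winning strategy, and keeps every literal of the current assignment true on the board in each rest position.
To give a value to $v$, Red lifts $v$.
Here $v\ne f$, because $K(v)$ is true.
If Black flees, every clause in (\ref{clauses}) has a true literal: those from $K(v)$ because this key is true and does not contain $v$, and those from another key $K(v')$ because they contain both literals of $v'$.
So Proposition \ref{eval}(i) applies.

If Black blocks, Red moves the rook to the rank of the chosen literal.
Now every red variable has a true literal, so a flight as in (C2) again loses.
Otherwise $b$ returns to its track.
At least one literal of $z$ is then true on the board, and Red takes such a literal as the move of Black in the key game.
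When $w$ has become true, Red forces a flight by (C3).
Every clause contains $w$, so Red mates.

Now suppose that Red does not win the key game.
In each rest position Black keeps an assignment $\alpha$ from which Red, moving first, does not win, such that every literal true on the board is true under $\alpha$.
In particular $w$ is not true on the board.
By (C4) we need only consider the checks of (C1) and (C2), which leave the rook of $f$ in place.

Let Red lift $v$.
If a clause $c$ of $K(v)$ is false under $\alpha$, then $v\vee\neg v\vee w\vee c$ has no true literal on the board.
Only one RR is on $L_1$, so Black flees and holds by Proposition \ref{eval}(ii).
If $K(v)$ is true, Black blocks, and Red moves the rook along its track.
If it stops on the rank of a literal of $v$, Black regards that literal as the choice of Red.
If it stops elsewhere, Black regards the value of $v$ as unchanged.
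Either way this is a legal move of the key game.
So it leaves $w=0$, and Black has a value of $z$ after which Red still does not win.
Black moves $b$ to the rank of the literal which this value makes false, and the invariant is restored.

Thus Black holds the initial position.
None of the checks and replies touches the mate-in-one gadget, so Black mates as soon as Red fails to check.
An admissible repetition rule neither obstructs this strategy nor gives the game to Red.
\end{proof}

\section{Complexity of Janggi}

In Janggi the foot of $f$ is $(10,1)$, the foot of $z$ is $(12,1)$, and all other feet have $x\ge14$.
Let $C$ and $C'$ be the RCs on $(2m+12,1)$ and $(2m+13,1)$.
We describe $L_1$ by listing its pieces in order, and we write $R$ for the lifted rook.
In a rest position the list is $(C,C')$, which gives no check because $C$ is a cannon.
The only move of the BG from $(0,1)$ is the flight.
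By (F5), it suffices to follow the variable rooks and the control pieces.

The points $(12,16)$, $(12,18)$ and $(12,20)$ lie on corridors and are empty.
So the lowest BC still above the cap $(12,15)$ can jump over the BE on that cap.
It can reach $(12,1)$ when $b$ is no longer on its track, and not before.

\textbf{Lift and block.}
The lift of a variable other than $f$ gives $(R,C,C')$, which is a check.
Only $b$ can enter $L_1$ for Black, and it gives $(b,R,C,C')$, which is not a check.
This proves (C1).

\textbf{Return to the tracks.}
When $R$ leaves, the list $(b,C,C')$ is a check by $C$.
Every move of $b$ along its track answers it.
A move of $b$ along $L_1$ does not, because even the capture of $C$ leaves the check $(b,C')$.
No other black piece can enter $L_1$.
This proves (C2).

\textbf{Finish.}
Red lifts $f$.
No black piece can reach $L_1$ at a point with $x\le10$, so Black has to flee.
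This proves (C3).

\textbf{Improper checks.}
Assume the hypotheses of (C4).
In a rest position the only checks are lifts, since a move of $C$ or $C'$ leaves no RC in second place behind a piece other than a cannon.
In the position $(b,R,C,C')$, a check must put an RR first or an RC second.
Apart from the moves in (C2), this leaves the following three possibilities.

(1) Red lifts $f$.
The clause $f\vee\neg f\vee w$ has no true literal, and the second piece on $L_1$ is a cannon or a black piece.
Black flees and holds by Proposition \ref{eval}(ii).
Black uses the same reply whenever Red lifts $f$ in the continuations below.
Their positions are tidy, and the first piece on $L_1$ is black at each turn of Red.

(2) The rook $R$ captures $b$.
Black captures $R$ with a BC, and the list becomes $(\mathrm{BC},C,C')$.
The red cannons can neither capture nor jump over the BC.
So the lift of $f$ is the only remaining check.

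(3) The cannon $C$ jumps over $R$ and lands between $b$ and $R$.
(Capturing $b$ with $C$ is not a check.)
Black captures $C$ with $b$.
The list is now $(b,R,C')$, where $b$ has $x\ge13$ and the track of $z$ is empty.
Unless Red lifts $f$, the next check leaves all points of $L_1$ with $x\le12$ empty, and it leaves at most two RRs on $L_1$.
Black answers it by moving a BC to $(12,1)$.
From then on, a check other than the lift of $f$ must be a capture on $(12,1)$ by an RR which is already on $L_1$.
There are at most two such captures, and Black answers each with one of the two remaining BCs.

This proves (C4), and the framework applies to Janggi.

\begin{theorem}\label{janggi}
On $n\times n$ boards with $3\times3$ palaces, and under any admissible repetition rule, the king chasing problem of Janggi is EXPTIME-complete.
It is EXPTIME-hard even to distinguish positions where Red can force mate by consecutive checks from positions where Red has no forced win.
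\end{theorem}

\begin{proof}
By Section 3.1 we may ignore the repetition rule when deciding king chasing.
The problem is then a reachability game with $2^{O(n^2)}$ states, and backward induction solves it in exponential time.
Both hardness statements follow from Propositions \ref{key} and \ref{sim}.
\end{proof}

\textbf{Remarks.}
The construction has no advisors and no soldiers.
When Red follows the winning strategy, the BG makes at most two moves, however long the chase lasts.

\section{Complexity of Xiangqi}

In Xiangqi the foot of $z$ is $(1,1)$, next to the BG.
The foot of $f$ is $(12,1)$, and all other feet have $x\ge14$.
Let $C$ be the RC on $(2m+12,1)$, and let $Z$ be the RC on the cap of $f$.
In a rest position $C$ is alone on $L_1$.
The BG on $(0,1)$ can only flee or step to $(1,1)$, and in the checks of (C1)--(C3) the latter point is either occupied by $b$ or attacked along $L_1$.

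\textbf{Lift and block.}
The lift of any red variable, including $f$, gives the check $(R,C)$.
Only $b$ can enter $L_1$ for Black, and $(b,R,C)$ is not a check.
This proves (C1).

\textbf{Return to the tracks.}
When $R$ leaves, the list $(b,C)$ is a check.
Black can flee, move $b$ along its track, or capture $C$ with $b$.
In the last case Red recaptures with the RR from $(2m+12,0)$.
This is a check, and no black piece can enter $L_1$, so Black has to flee.
This proves (C2), also for the variable $f$.

\textbf{Finish.}
Red lifts $f$ and, after the block, moves its rook to $(12,0)$.
Unless a flight results as above, $b$ returns to its track.
Red then moves $Z$ to $(12,1)$, which gives the check $(Z,C)$.
The block is illegal, because $(b,Z,C)$ is a check by $Z$.
So Black has to flee, and (C3) holds.

\textbf{Improper checks.}
Assume the hypotheses of (C4).
The rook of $f$ keeps $Z$ away from $L_1$, and $C$ keeps the control rook away from $L_1$.
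A move of $C$ does not make it a second piece.
So the only checks in a rest position are lifts.
If Red lifts $f$, the clause $f\vee\neg f\vee w$ has no true literal, and Black flees and holds by Proposition \ref{eval}(ii).

In the position $(b,R,C)$, the only check outside (C2) is the capture of $b$ by $R$.
Black captures $R$ with the BG, which is legal because $C$ is then the only piece to its right.
From now on the BG stays on $(1,1)$ and $(1,0)$.

(1) Suppose that the BG is on $(1,1)$ and $C$ is the only piece to its right.
By (F3) and the placement of the other rooks, no RR can reach $(0,1)$, $(-1,1)$, or a point of file $1$ with $y\le11$.
An RC which reaches the left, upward or downward ray is the first piece on it.
By (F2), Red can therefore check only by bringing a variable rook or $Z$ to $L_1$, or by moving the RH from $(2,4)$ to $(3,2)$.
In each case Black moves the BG to $(1,0)$, which is not attacked.

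(2) Suppose that the BG is on $(1,0)$.
No horse can check it; in particular, an RH on $(3,2)$ cannot reach $(3,1)$, $(2,2)$, $(0,2)$ or $(-1,1)$.
On the right ray, no RR can get past $(8,0)$ and no RC can reach a point with $x\le8$.
An RC which reaches the left or upward ray is the first piece on it, except as in (3).
The only rook check is the move of an RR along $L_1$ to $(1,1)$.
If this is possible, that rook gave the preceding check in (1), so $Z$ is not on $L_1$ and the RH is still on $(2,4)$.
The BG captures the rook, and we are back in (1).

(3) With the BG on $(1,0)$, the plug on $(-1,2)$ can give check by capturing on $(-1,0)$.
Black recaptures with the BR from $(0,0)$.
This happens at most once, and the statements in (1) and (2) remain true afterwards.

So Black holds, and (C4) is proved.

\begin{theorem}\label{xiangqi}
On $n\times n$ boards with palaces of size $3\times3$ or larger, and under any admissible repetition rule, the king chasing problem of Xiangqi is EXPTIME-complete.
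It is EXPTIME-hard even to distinguish positions where Red can force mate by consecutive checks from positions where Red has no forced win.
\end{theorem}

\begin{proof}
Membership in EXPTIME follows as in Theorem \ref{janggi}.
Hardness follows from Propositions \ref{key} and \ref{sim}.
The size of the palace does not matter, because the strategy of Black stays within $\{-1,0,1\}\times\{0,1,2\}$, while the strategy of Red was checked against every orthogonal step of the BG.
All elephants are black and have $y\le11$, so they are on their own side of the river.
\end{proof}

The same positions settle the version with a prescribed number of moves.

\begin{corollary}
In the settings of Theorems \ref{janggi} and \ref{xiangqi}, it is PSPACE-complete to decide whether Red can force mate by at most $d$ consecutive checks, where $d$ is given in unary.
\end{corollary}

\begin{proof}
A depth-first search of the game tree to depth $2d$ uses polynomial space.
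For hardness, take the polynomial bound $t$ from the second statement of Proposition \ref{key}, and apply Proposition \ref{sim} with $d=2t+3+n^2$.
\end{proof}

\textbf{Remarks.}
We use the same five types of pieces as \cite{lzy}.
The two theorems show that the unrestricted games are EXPTIME-hard under every admissible repetition rule.
We claim no upper bound for the unrestricted games under rules that depend on the history of play.

\section{Conclusion}

We have given a hardness framework in which every move of the attacker is a check.
It shows that king chasing on $n\times n$ boards is EXPTIME-complete in Xiangqi and in Janggi, even with the ordinary palace.
With a move limit given in unary, the problem is PSPACE-complete.

Our positions need a cannon to give discovered checks, and we do not know the complexity of king chasing in a $3\times3$ palace without cannons.
We also leave open whether the hard positions can be made reachable from a natural opening array.
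Finally, a rule which forbids both players to repeat a position is not admissible, and our proof does not cover it.

\end{document}
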